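# The Complexity of Stationarity in Nonnegative Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative hard thresholding (IHT) for nonnegative sparsity optimization is known to converge to an α-stationary point, that is, a fixed point of the iteration. We determine how hard such a point is to compute. For nonnegative least squares with an ordinary cardinality constraint, the problem is PLS-complete at every stepsize $a/L$, where $0<a<1$ is fixed and $L$ is the Lipschitz constant of the gradient. Hardness persists for matrices of full column rank and for exponentially small stepsizes. In contrast, local minimizers of the same problem, and fixed points of the $l_0$-penalized iteration, can be computed in polynomial time. We also prove that predicting the limit of IHT with the Armijo rule from a given starting point is PSPACE-hard. The method can visit exponentially many supports, even if it minimizes exactly on each of them.

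**Keywords:** sparsity constrained optimization, iterative hard thresholding, α-stationary point, PLS-completeness, support identification

**Mathematics Subject Classification:** 90C26, 90C60, 68Q17

---

## 1 Introduction

This paper deals with the least-squares case of nonnegative sparsity optimization (NSO):

$$\min\ f(x):=\tfrac12\|Ax-b\|^2,\qquad \text{s.t.}\quad x\in S_+:=\{x\in\mathbb R^n_+:\ \|x\|_0\le s\},\tag{1}$$

where $A\neq0$ and $b$ are rational and $1\le s<n$. We put $L:=\|A\|^2$. Solving (1) globally is NP-hard, by the exact-cover reduction of Natarajan [18]. Numerical methods therefore aim at an *α-stationary point*, meaning a solution of

$$x\in \mathrm P_{S_+}\big(x-\alpha\nabla f(x)\big).\tag{2}$$

These are the fixed points of the nonnegative form of the IHT algorithm of Blumensath and Davies [5]. The notion was introduced as $L$-stationarity by Beck and Eldar [3], and was developed for symmetric sets in [4, 16].

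One line of research obtains fast global guarantees by assuming a restricted isometry property [6], or by enlarging the sparsity level by a factor that depends on the condition number [11, 1]. Lin, Mirrokni and Woodruff [15] recently proved a conditional lower bound on that factor. Their result concerns competing with the global minimum, and does not address stationary points.

A second line keeps $s$ fixed and studies convergence to stationarity. Pan, Zhou, Xiu and Qi [19] equipped nonnegative IHT with the Armijo rule and called the method IIHT. Under restricted strong convexity and smoothness, they proved convergence to an α-stationary local minimizer. When the limit has $s$ nonzero entries, they also proved finite identification of its support and an eventually linear rate. Newton-type methods improve such local rates to quadratic ones [23, 7]. These theorems do not say when the fast phase starts. Bounds that hold from the first iteration, as in [17], are of order $\epsilon^{-2}$ for accuracy $\epsilon$.

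This leaves three questions.

(Q1) Can a local minimizer of (1) be computed in polynomial time?

(Q2) Can an α-stationary point be computed in polynomial time, by any algorithm, when the stepsize is prescribed?

(Q3) Can the limit of IIHT be predicted, and how many supports can precede the final one?

The appropriate class for (Q2) is PLS, the class of polynomial local search problems [12]. Fearnley, Goldberg, Hollender and Savani [9] showed that finding approximate fixed points of projected gradient descent, for smooth nonconvex functions on a convex polytope, is complete for PPAD ∩ PLS. Second-order stationarity in that setting is PLS-hard [13]. In both results the difficulty comes from a nonconvex objective. In (1) the objective is a convex quadratic, and the only nonconvexity is one cardinality constraint.

Our answers are as follows.

(i) (for Q1) A local minimizer of (1) can be computed in polynomial time, with no assumption on $A$ (Theorem 2.1). So can a fixed point of the $l_0$-penalized iteration (Theorem 2.2).

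(ii) (for Q2) For every fixed $a\in(0,1)$, computing an $(a/L)$-stationary point is PLS-complete, even when $A$ has full column rank (Theorem 3.2). This is our main result. It rules out running times polynomial in the input length and $\log(1/\epsilon)$, unless every PLS problem is solvable in polynomial time (Corollary 3.1).

(iii) (for Q3) Predicting the limit of IIHT from a given starting point is PSPACE-hard. IIHT and its pursuit variants can visit $2^{n^{\Omega(1)}}$ supports (Theorem 4.1). This last statement needs no complexity assumption.

We know of no earlier hardness result for (2) with a convex objective, an ordinary cardinality constraint and a stepsize below $1/L$.

Section 2 treats the tractable notions. Section 3 proves the main result, and Section 4 applies the construction to IIHT. Section 5 concludes. Table 1 lists our notation.

**Table 1: Notation.**

| Notation | Description |
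|---|---|
| $\mathrm{supp}(x)$ | The set of indices of the nonzero entries of $x$ |
| $x_i^\downarrow$ | The $i$th largest entry of $x\ge0$ |
| $x_\Gamma$, $\Gamma^c$ | The subvector indexed by $\Gamma$, and the complement of $\Gamma$ |
| $\mathrm e_j$ | The $j$th unit vector |
| $\mathrm P_{S_+}(y)$ | The set of points of $S_+$ nearest to $y$ |
| $x[\Gamma]$ | A minimizer of $f$ over $\{x\ge0:\ \mathrm{supp}(x)\subseteq\Gamma\}$ |

## 2 Stationarities That Are Easy to Compute

### 2.1 On α-stationarity

A projection of $y$ onto $S_+$ keeps $s$ largest entries of $\max\{y,0\}$ and sets the others to zero. Hence $x\in S_+$ is α-stationary if and only if

$$\nabla_if(x)=0\quad (i\in\mathrm{supp}(x)),\qquad -\alpha\nabla_if(x)\le x_s^\downarrow\quad(i\notin\mathrm{supp}(x)).\tag{3}$$

The condition weakens as α decreases.

Since $f$ is convex, $x\in S_+$ is a local minimizer exactly when the gradient vanishes on its support and either $\|x\|_0=s$ or $\nabla f(x)\ge0$. These are the B-stationary points of [19, Thm. 2.1]. Equivalently, (3) holds for some $\alpha>0$ that may depend on $x$. IIHT delivers more, because its stepsizes have a lower bound known in advance. Questions (Q1) and (Q2) differ in this respect only.

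We use two standard facts.

(F1) A point $x[\Gamma]$ can be computed exactly in polynomial time [14].

(F2) There is a polynomial $\pi$ with the following property. Suppose a point violates each constraint of a rational linear system of encoding length $\ell$ by at most $\epsilon\le2^{-\pi(\ell)}$. Then the system has a solution within distance $2^{\pi(\ell)}\epsilon$ of that point. This combines the size bound for optimal values of linear programs with Hoffman's error bound; see [10] and [21, Ch. 10].

### 2.2 Two polynomial-time algorithms

Without sign constraints, least squares on $s$ independent columns typically gives a local minimizer. With them, $x[\Gamma]$ may have fewer than $|\Gamma|$ nonzero entries. Backward greedy elimination [8] avoids this loss.

**Theorem 2.1** *A local minimizer of (1) can be computed in polynomial time.*

**Proof** Minimize $f$ over $\mathbb R^n_+$, and replace the minimizer $x$ by a vertex of $\{x'\ge0: Ax'=Ax\}$. If $\|x\|_0\le s$, we are done. Otherwise $\Gamma:=\mathrm{supp}(x)$ has two properties: its columns are linearly independent, and $\mathrm{supp}(x[\Gamma])=\Gamma$.

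Choose $i\in\Gamma$ minimizing $f(x[\Gamma\setminus\{i\}])$, and put $x':=x[\Gamma\setminus\{i\}]$. We claim that $\Gamma\setminus\{i\}$ has the same two properties. Suppose that $x'_j=0$ for some $j\in\Gamma\setminus\{i\}$. By the choice of $i$, the point $x'$ is also optimal for $\Gamma\setminus\{j\}$. The optimality conditions for these two sets together give

$$\nabla_kf(x')\ge0,\qquad x'_k\nabla_kf(x')=0\qquad\text{for all }k\in\Gamma.$$

Strict convexity then gives $x'=x[\Gamma]$, which contradicts $x'_i=0$.

Repeat the deletion until $|\Gamma|=s$. Then $x[\Gamma]$ has $s$ positive entries and zero gradient on them, so it is a local minimizer. We have used (F1) at most $1+n^2$ times. □

Blumensath and Davies [5] also proposed a penalized iteration. Its nonnegative form, with a rational penalty $\eta>0$, has the fixed-point condition

$$x\in\arg\min_{y\ge0}\Big\{\tfrac1{2\alpha}\|y-x+\alpha\nabla f(x)\|^2+\eta\|y\|_0\Big\}.\tag{4}$$

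Forward and backward steps in the style of [22] solve (4) quickly if they start from the convex optimum.

**Theorem 2.2** *For rational $0<\alpha<1/L$, a solution of (4) can be found with at most $1+n/(1-\alpha L)$ applications of (F1).*

**Proof** Put $\theta:=\sqrt{2\alpha\eta}$ and $H:=f+\eta\|\cdot\|_0$. Start from a minimizer of $f$ over $\mathbb R^n_+$. There $H$ exceeds its minimum over $\mathbb R^n_+$ by at most $\eta n$.

The gradient will vanish on the support of every iterate $x$. Such a point solves (4) unless one of the following cases occurs.

Case 1. $0<x_i<\theta$ for some $i$. Setting $x_i$ to zero raises $f$ by at most $L\theta^2/2=\alpha L\eta$.

Case 2. $x_i=0$ and $-\alpha\nabla_if(x)>\theta$ for some $i$. Setting $x_i:=-\nabla_if(x)/L$ lowers $f$ by at least $\eta/(\alpha L)$.

In both cases $H$ falls by at least $(1-\alpha L)\eta$. We then pass to $x[\Gamma]$ for the new support $\Gamma$, which does not increase $H$. The bound follows. □

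## 3 PLS-Completeness of α-Stationarity

We reduce from FLIP, which is PLS-complete [12]. Its input is a Boolean circuit assigning a nonnegative integer cost $w(y)$ to each $y\in\{0,1\}^N$, where we may take $N\ge2$. The task is to find a string whose cost cannot be lowered by flipping one bit.

We replace $w(y)$ by $2^Nw(y)+\sum_i2^{i-1}y_i$. This makes all costs distinct and creates no new local minima. Let $W$ be a power of two, of polynomial length, exceeding every cost.

### 3.1 A polytope that is exact on sparse points

Let $I:=\{1,\dots,N\}\times\{0,1\}$ be the set of *literals*. We define two kinds of *states*. Each state carries vectors $u,o\in\{0,1\}^I$ and a cost $w$.

- **Strings** $y\in\{0,1\}^N$. Here $u$ is the indicator of the literals $(i,y_i)$, and the cost is $w(y)$. If $y$ is a local minimum, it is called *terminal* and $o=0$. Otherwise let $i$ be the first bit whose flip lowers the cost. The flipped string is the *successor*, and $o=\mathrm e_{(i,1-y_i)}$.
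- **Initial states** $k=0,\dots,N-1$. Here $u$ is the indicator of $(1,0),\dots,(k,0)$, the cost is $W+N-k$, and $o=\mathrm e_{(k+1,0)}$. The successor is the initial state $k+1$, or the all-zero string if $k=N-1$.

All states have distinct integer costs and satisfy $\|u\|_0\le N$. The initial state $0$ has $u=0$. If a nonterminal state has data $(u,\mathrm e_j,w)$, then its successor has data $(u^+,o^+,w^+)$ with

$$\mathrm{supp}(u^+)\subseteq\mathrm{supp}(u)\cup\{j\},\qquad w^+\le w-1.\tag{5}$$

The next lemma applies one round of lift-and-project [2] to the usual linear encoding of a circuit.

**Lemma 3.1** *In polynomial time one can construct a polytope $Z=\{z\ge0: Bz=c\}\subseteq[0,1]^M$ with integer $B,c$, and linear maps $u,o:\mathbb R^M\to\mathbb R^I$ and $w:\mathbb R^M\to\mathbb R$ with nonnegative integer coefficients, such that the following hold.*

*(i) Each state is represented by a point of $Z\cap\{0,1\}^M$ at which $u,o,w$ take the values of that state. We identify the state with this point.*

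*(ii) Every $z\in Z$ with $\|u(z)\|_0\le N+1$ is a convex combination of initial states and at most two strings, which differ in a single bit.*

**Proof** Take a circuit with two-input gates that computes $o$ and the binary digits of $w$ from $y$. Let $K$ be the cone of nonnegative vectors $v$ with one entry $t$, two entries $v_{\omega,0},v_{\omega,1}$ for each wire $\omega$, and four entries $v_{g,rr'}$ for each gate $g$, subject to

$$v_{\omega,0}+v_{\omega,1}=t,\quad \sum_{r'}v_{g,rr'}=v_{\omega_1,r},\quad \sum_rv_{g,rr'}=v_{\omega_2,r'},\quad \sum_{g(r,r')=r''}v_{g,rr'}=v_{\omega_3,r''}.$$

Here $\omega_1,\omega_2$ are the inputs of $g$ and $\omega_3$ is its output. The input wires of the circuit are labelled $1,\dots,N$.

Every entry of $v\in K$ is at most $t$. Let $v(y)\in K$ be the 0/1 vector with $t=1$ that records the evaluation on $y$. Induction over the gates shows that

$$v\in K\ \text{ and }\ v_{i,1-y_i}=0\ \ (1\le i\le N)\quad\Longrightarrow\quad v=t\,v(y).\tag{6}$$

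The vector $z$ consists of $v\in K$, further vectors $v^{i,r}\in K$ for $(i,r)\in I$, and scalars $\zeta_0,\dots,\zeta_{N-1}\ge0$. With $t$ denoting the entry of $v$, the remaining constraints are

$$t+\sum_k\zeta_k=1,\qquad v=v^{i,0}+v^{i,1},\qquad (v^{i,r})_{i,1-r}=0.$$

A string $y$ is represented by $v=v^{i,y_i}=v(y)$ for all $i$, with everything else zero. The initial state $k$ is represented by $\zeta_k=1$, with everything else zero.

Define $u$ by reading the input entries $v_{i,r}$. Define $o$ and $w$ by reading the entries $v_{\omega,1}$ of the output wires, with weights $1,2,4,\dots$ for the digits of $w$. To each of the three maps add $\zeta_k$ times its value at the initial state $k$, for every $k$. This proves (i).

For (ii), the case $t=0$ is immediate. If $t>0$, each input has at least one positive literal in $v$. So there is an index $i$ such that every other input $h$ has exactly one positive literal, say $(h,y_h)$. Let $y^0,y^1$ be the two strings with these bits and with $i$th bit $0$ and $1$.

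Since $0\le v^{i,r}\le v$, (6) gives $v^{i,r}=t_rv(y^r)$ with $t_0+t_1=t$. For $h\ne i$, both entries of $v^{h,1-y_h}$ on wire $h$ vanish. Hence $v^{h,1-y_h}=0$ and $v^{h,y_h}=v$. Thus $z$ is the combination of $y^0$, $y^1$ and the initial states with weights $t_0$, $t_1$ and $\zeta_k$. □

### 3.2 The least-squares instance

Set

$$D:=M+2,\qquad s:=D(N+2)-1,\qquad n:=M+2ND.$$

The variable is $x=(z,\xi)$, where $z\in\mathbb R^M$ and $\xi$ has one *block* $\xi_j\in\mathbb R^D$ for each literal $j\in I$. Every scalar entry counts separately towards $\|x\|_0$. For a small $\delta>0$ define

$$p(z):=u(z)+\delta^4o(z),\qquad \varphi(\xi_j,p_j):=\frac12\sum_{d<d'}(\xi_{jd}-\xi_{jd'})^2+\frac12\Big(\delta\sum_d\xi_{jd}-p_j\Big)^2,$$

$$f(z,\xi):=\frac12\|Bz-c\|^2+\sum_{j\in I}\varphi\big(\xi_j,p_j(z)\big)+\frac12\big(1+\delta^7w(z)\big)^2+\frac{\delta^8}2\|z\|^2.\tag{7}$$

This is an instance of (1) with $L\ge1$. Its matrix has full column rank: $Ax=0$ forces $z=0$, and then the entries of each block are equal and sum to zero.

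The sparsity level allows $N+1$ complete blocks, which is enough for one state and its successor. It always leaves a remainder, and an incomplete block has very small entries. The term $\delta^4o$ creates a large gradient on the block that the successor needs.

**Convention on constants.** Fix $a\in(0,1)$, and let $\ell$ be the size of the circuit plus $\log(1/a)$. The letter $C$ denotes positive quantities bounded by $2^{\mathrm{poly}(\ell)}$. They may change from line to line, but they do not depend on $\delta\in(0,1]$ or on the point considered. For example, $L\le C$. The proofs use a fixed finite number of conditions of the form $C\delta<1$. All of them hold for $\delta=2^{-q}$ with $q$ a suitable polynomial in $\ell$, so (7) can be written down in polynomial time.

**Lemma 3.2** *Let $p_j\ge0$, and minimize $\varphi(\cdot,p_j)$ over the subspace spanned by $k$ given coordinates. Put*

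$$\lambda:=\frac{D-k}{D-k+\delta^2k}.$$

*The minimum is $\lambda p_j^2/2$, and the minimizer satisfies $p_j-\delta\sum_d\xi_{jd}=\lambda p_j$. Moreover:*

*(i) If $k=D$, then $\lambda=0$ and all entries equal $p_j/(\delta D)$.*

*(ii) If $k<D$, then $1/2\le\lambda\le1$ and all entries are at most $\delta p_j$. The partial derivative in each excluded coordinate is at most $-\delta p_j/2$.*

**Proof** With $X:=\sum_d\xi_{jd}$, we have

$$\partial\varphi/\partial\xi_{jd}=D\xi_{jd}-X-\delta(p_j-\delta X).$$

The $k$ free entries of the minimizer are therefore all equal to $\delta p_j/(D-k+\delta^2k)$. Substitution gives the stated minimum and residual. In an excluded coordinate the derivative is $-X-\delta\lambda p_j$, with $X\ge0$. The remaining claims follow from $\delta^2D\le1$. □

For $x=(z,\xi)\in S_+$, let $F\subseteq I$ be the set of blocks with $D$ nonzero entries. Since $s<D(N+2)$, we have $|F|\le N+1$. Define

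$$\rho^2:=\|Bz-c\|^2+\|p_{F^c}(z)\|^2,\qquad R^2:=\|Bz-c\|^2+\|u_{F^c}(z)\|^2.$$

Nonnegativity gives $R\le\rho$, and Lemma 3.2 gives

$$f(x)\ge\tfrac12+\tfrac14\rho^2+\delta^7w(z).\tag{8}$$

**Lemma 3.3** *Let $x\in S_+$ satisfy $R\le C\delta$. Then there is $z^\circ$ with $\|z-z^\circ\|\le CR$ that is a convex combination of states as in Lemma 3.1(ii). Each state $z'$ of positive weight satisfies $\mathrm{supp}(z')\subseteq\mathrm{supp}(z)$ and $\mathrm{supp}(u(z'))\subseteq F$.*

**Proof** Apply (F2) to the system

$$z^\circ\ge0,\qquad z_i^\circ=0\ \ (i\notin\mathrm{supp}(z)),\qquad Bz^\circ=c,\qquad u_{F^c}(z^\circ)=0,$$

whose coefficients do not involve $\delta$. Lemma 3.1(ii) applies because $|F|\le N+1$. The two inclusions pass from $z^\circ$ to its constituent states by nonnegativity. □

### 3.3 Analysis of the stationary points

**Theorem 3.1** *Let $\alpha\ge a/L$, and let $x=(z,\xi)$ be any α-stationary point of the instance (7). Then $\|z-z^*\|\le C\delta^7$ for a terminal state $z^*$.*

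**Proof** Write $\tau:=x_s^\downarrow$, and note that $1/\alpha\le C$. By (3), each block $\xi_j$ is the minimizer of Lemma 3.2 on its own support. Let $\lambda_j$ be the corresponding coefficient. Thus $\lambda_j=0$ on $F$ and $\lambda_j\ge1/2$ on $F^c$.

*Step 1. Two bounds on $\tau$.* We claim that

$$\tau\le\delta\|p_{F^c}(z)\|,\qquad \tau\le\delta^{-1}\,p(z)^\downarrow_{N+2}.\tag{9}$$

If $\|x\|_0<s$, then $\tau=0$ and both bounds hold. Otherwise

$$D(N+1)+1=s-M\le\|\xi\|_0\le s=D(N+2)-1.$$

So some block is neither zero nor complete, and Lemma 3.2(ii) gives the first bound. Also, at least $N+2$ blocks are nonzero. One of them has $p_j(z)\le p(z)^\downarrow_{N+2}$, and its entries are at most $p_j(z)/\delta$. This gives the second bound.

*Step 2. Eliminating the blocks.* Keeping the $\lambda_j$ fixed, define the convex function

$$\Phi(z'):=\tfrac12\|Bz'-c\|^2+\tfrac12\sum_j\lambda_jp_j(z')^2+\delta^7w(z')+\tfrac12\delta^{14}w(z')^2+\tfrac12\delta^8\|z'\|^2.$$

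The residual formula of Lemma 3.2 shows that $\nabla\Phi(z)=\nabla_zf(x)$. By (3), this gradient vanishes on $\mathrm{supp}(z)$, and its other entries are at least $-\tau/\alpha$. Convexity and the first bound in (9) yield

$$\Phi(z)\le\Phi(z')\qquad\text{if }\mathrm{supp}(z')\subseteq\mathrm{supp}(z),\tag{10}$$

$$\Phi(z)\le\Phi(z')+C\delta\|p_{F^c}(z)\|\qquad\text{for all }z'\in Z.\tag{11}$$

We also use the expansion

$$\Phi(z')=\tfrac12\|Bz'-c\|^2+\tfrac12\sum_j\lambda_j\big(u_j(z')^2+2\delta^4u_j(z')o_j(z')\big)+\delta^7w(z')+\delta^8\Psi(z'),\tag{12}$$

where $\Psi$ is a quadratic form with coefficients bounded by $C$.

*Step 3. The point $z$ is close to a mixture of states.* At the initial state $0$ we have $u=0$, so $\Phi\le C\delta^7$ there. Since $\Phi(z)\ge\rho^2/4$, (11) gives

$$\rho^2/4\le C\delta^7+C\delta\rho.$$

Hence $R\le\rho\le C\delta$. Let $z^\circ$ be given by Lemma 3.3. In particular, $\|z\|\le C$.

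*Step 4. The point $z$ is close to a single state.* Let $z^*$ be the cheapest state of positive weight in $z^\circ$, and put $E:=\|z-z^*\|$. The costs are distinct integers, so the other states have total weight at most $w(z^\circ)-w(z^*)$. Therefore $\|z^\circ-z^*\|\le\sqrt M\,(w(z^\circ)-w(z^*))$. Together with $\|z-z^\circ\|\le CR$, this gives

$$w(z)-w(z^*)\ge E/\sqrt M-CR.$$

The first two terms of (12) vanish at $z^*$. At $z$ they sum to at least $R^2/4$, because $u_j(z)o_j(z)\ge0$. Moreover, $|\Psi(z)-\Psi(z^*)|\le CE$. Thus (10) with $z'=z^*$ gives

$$R^2/4+\delta^7\big(E/\sqrt M-CR\big)\le C\delta^8E.$$

Absorbing the right-hand side, we obtain

$$R^2/4+\delta^7E/(2\sqrt M)\le C\delta^7R.$$

It follows first that $R\le C\delta^7$, and then that $E\le C\delta^7$.

*Step 5. The state $z^*$ is terminal.* Suppose not, and write $o(z^*)=\mathrm e_j$. By Step 4,

$$\|p(z)-u(z^*)-\delta^4\mathrm e_j\|\le C\delta^7.\tag{13}$$

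Case 1. $j\notin F$. Block $j$ has a zero entry, and $p_j(z)\ge\delta^4/2$. By Lemma 3.2(ii), the derivative of $f$ in that entry is at most $-\delta^5/4$. By (13), at most $N+1$ entries of $p(z)$ exceed $C\delta^7$, so the second bound in (9) gives $\tau\le C\delta^6$. Now (3) requires $\delta^5/4\le\tau/\alpha\le C\delta^6$, a contradiction.

Case 2. $j\in F$. Since $\mathrm{supp}(u(z^*))\subseteq F$, (13) gives $\|p_{F^c}(z)\|\le C\delta^7$. By (5), the successor $z^+$ of $z^*$ also satisfies $\mathrm{supp}(u(z^+))\subseteq F$. Hence (12) gives

$$\Phi(z^+)\le\delta^7\big(w(z^*)-1\big)+C\delta^8.$$

On the other hand, $\Phi(z)\ge\delta^7w(z)\ge\delta^7w(z^*)-C\delta^{14}$. Substituting both bounds into (11) with $z'=z^+$ gives $\delta^7\le C\delta^8$, again a contradiction. □

We can now state the main result.

**Theorem 3.2** *Fix $a\in(0,1)$. Given rational $A,b$ and an integer $s$, computing an $(a/L)$-stationary point of (1) is PLS-complete. It remains PLS-hard when $A$ has full column rank, and also when $a$ is replaced by $2^{-n^k}$ for any fixed $k$.*

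**Proof** Given an instance of FLIP, construct (7). By Theorem 3.1, rounding the entries $v_{i,1}$ of any $(a/L)$-stationary point gives a local minimum of FLIP. The dimension $n$ does not depend on $\delta$, so $a=2^{-n^k}$ can be chosen first, and $q$ remains polynomial. This proves hardness.

For membership, compute a rational $\alpha'$ with $a\le\alpha'L<1$. Take the sets $\Gamma$ with $|\Gamma|\le s$ as candidate solutions, with value $f(x[\Gamma])$, where $x[\Gamma]$ is computed by a fixed algorithm as in (F1).

If $x=x[\Gamma]$ is $\alpha'$-stationary, then $\Gamma$ has no neighbor. Otherwise its neighbor is the support of a point $y\in\mathrm P_{S_+}(x-\alpha'\nabla f(x))$, with ties broken by index. In that case $y\ne x$, and the usual descent inequality gives

$$f(y)\le f(x)-\tfrac12(1/\alpha'-L)\|y-x\|^2<f(x).$$

So the neighbor has a strictly smaller value. The values are rationals of polynomial length, and can be scaled and rounded to integers without changing their order. This defines a PLS problem whose local optima yield $\alpha'$-stationary, hence $(a/L)$-stationary, points. □

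Exact stationarity is not essential to the difficulty.

**Corollary 3.1** *Fix $a\in(0,1)$. Suppose that an algorithm, given (1), a rational $\alpha\in[a/L,1/L)$ and $\epsilon>0$, finds $x\in S_+$ and $y\in\mathrm P_{S_+}(x-\alpha\nabla f(x))$ with $\|x-y\|\le\epsilon$. If it runs in time polynomial in the input length and $\log(1/\epsilon)$, then every PLS problem is solvable in polynomial time.*

**Proof** Put $\Gamma:=\mathrm{supp}(y)$, and consider the following linear system in $(x',\tau)$:

$$x'_i\ge\tau,\ \ \alpha\nabla_if(x')=0\quad(i\in\Gamma),\qquad x_i'=0,\ \ -\alpha\nabla_if(x')\le\tau\quad(i\notin\Gamma),$$

together with $\tau\ge0$, and with $\tau=0$ if $|\Gamma|<s$. The map $x\mapsto x-\alpha\nabla f(x)$ is nonexpansive, so $(y,y_s^\downarrow)$ violates each constraint by at most $\epsilon$.

By (F2), the system is feasible for a suitable $\epsilon$ of polynomial length. Linear programming then finds a solution, which satisfies (3). Theorem 3.2 completes the proof. □

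Two comments are in order.

(R1) Full column rank implies restricted strong convexity and smoothness of every order. The hard instances therefore satisfy the hypotheses of the convergence theorem [19, Thm. 3.2]. Their condition numbers are exponentially large, and we make no hardness claim for well-conditioned data.

(R2) Unless PLS ⊆ PPAD, problem (2) is strictly harder than the fixed-point problem for gradient descent in [9]. The hardness also passes to every optimality condition that implies (3) at the prescribed stepsize.

## 4 Consequences for IIHT

### 4.1 A class of descent methods

Fix $a\in(0,1)$ and $\sigma>0$. We consider sequences that start from $x^0\in S_+$, use bounded stepsizes $\alpha_k\ge a/L$, and satisfy

$$\begin{aligned}&\hat x^k\in\mathrm P_{S_+}\big(x^k-\alpha_k\nabla f(x^k)\big),\qquad f(\hat x^k)\le f(x^k)-\tfrac\sigma2\|\hat x^k-x^k\|^2,\\ &x^{k+1}\ge0,\qquad \mathrm{supp}(x^{k+1})\subseteq\mathrm{supp}(\hat x^k),\qquad f(x^{k+1})\le f(\hat x^k).\end{aligned}\tag{14}$$

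IIHT takes $x^{k+1}=\hat x^k$ and backtracks from a trial step $\bar\alpha$ by a factor $\beta$. Its stepsizes are at least $\min\{\bar\alpha,\beta/(L+\sigma)\}$ by [19, Lemma 3.1]. Since $L\ge1$ in (7), IIHT satisfies (14) for some fixed $a$ whenever $\bar\alpha L$, $\beta$ and $\sigma$ are fixed. So does IHT with the constant stepsize $a/L$. Pursuit variants correspond to $x^{k+1}=x[\mathrm{supp}(\hat x^k)]$.

If $A$ has full column rank, a sequence (14) is bounded and $\|\hat x^k-x^k\|\to0$. The projection has a closed graph, so every accumulation point is α-stationary for some $\alpha\ge a/L$.

### 4.2 The limit and the number of supports

The next theorem is an analogue of the PSPACE-hardness of following a discrete local search algorithm [20]. We reduce from the standard PSPACE-complete problem of circuit iteration: given a circuit $\Theta:\{0,1\}^m\to\{0,1\}^m$ and $\gamma_0\in\{0,1\}^m$, find the first bit of the iterate $\Theta^{2^m-1}(\gamma_0)$.

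**Theorem 4.1** *From $(\Theta,\gamma_0)$ one can construct in polynomial time an instance of (1) with full column rank, a point $x^0\in S_+$ and an index $i_0$ such that every sequence (14) has the following properties.*

*(i) Each accumulation point $x^*$ satisfies $x^*_{i_0}>1/2$ if and only if the first bit of $\Theta^{2^m-1}(\gamma_0)$ is $1$.*

*(ii) The points $x^0,\hat x^0,\hat x^1,\dots$ have at least $2^{m-1}$ distinct supports.*

*In particular, predicting the limit of IIHT is PSPACE-hard, and the number of supports can be $2^{n^{\Omega(1)}}$.*

**Proof** *Step 1. An instance of FLIP.* A *register* has $r:=2m+1$ bits. It holds a counter $\nu\in\{0,\dots,2^m-1\}$, a word $\gamma\in\{0,1\}^m$ and a parity bit. It is *well formed* if its total parity is even, and *final* if $\nu=2^m-1$.

For a well-formed nonfinal register, let $\mathrm{next}(\nu,\gamma)$ be the well-formed register $(\nu+1,\Theta(\gamma))$. The *result* of $(\nu,\gamma)$ is $\Theta^{2^m-1-\nu}(\gamma)$. It is unchanged by next.

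A string consists of two mode bits and two registers $X,Y$. The *active* register is $X$ in modes $00$ and $01$, and $Y$ in modes $11$ and $10$. A string is *valid* if its active register is well formed and, in addition, $Y=\mathrm{next}(X)$ in mode $01$ and $X=\mathrm{next}(Y)$ in mode $10$.

Suppose two valid strings differ in one bit. Then either they have the same active register with the same contents, or the active register switches and the two contents are related by next. So along a path of valid strings the result is constant, and the active counter changes by one exactly when the active register switches.

Give a valid string with active counter $\nu$ the cost $(r+2)(2^m-1-\nu)+h$. Here $h=0$ if the mode is $01$ or $10$, or if the active register is final. Otherwise $h$ is one plus the Hamming distance from the other register to next of the active one.

Every valid string with a nonfinal active register has a cheaper valid neighbor. One either corrects a bit of the other register, or advances the mode along the cycle $00,01,11,10$.

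Let $V$ bound these costs, and give invalid strings the cost $100(V+1)$. Make the costs distinct as in Section 3, and put $V':=2^N(V+1)$. Valid strings then cost at most $V'-1$. Invalid strings and initial states cost at least $100V'$.

Construct (7), allowing $C$ to depend on $\sigma$. Let $z^0$ be a string in mode $00$ whose register $X$ is well formed and holds $(0,\gamma_0)$. Set $\xi^0_{jd}:=p_j(z^0)/(\delta D)$. Then $x^0:=(z^0,\xi^0)$ has at most $M+D(N+1)<s$ nonzero entries, and

$$f(x^0)\le\tfrac12+\delta^7(V'-1)+C\delta^8.\tag{15}$$

*Step 2. Labelling the sublevel set.* Let $x\in S_+$ satisfy $f(x)\le f(x^0)$. By (8) and (15), we have $\rho\le C\delta^3$ and $w(z)\le V'-1+C\delta$. Lemma 3.3 gives a mixture $z^\circ$ within $C\delta^3$ of $z$, and $w(z^\circ)\le V'$.

Invalid strings and initial states therefore have total weight at most $0.01$ in $z^\circ$. At most two strings occur, so some valid string has weight at least $0.49$. Choose one and call it the *label* of $x$.

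Each literal $j$ of the label has $p_j(z)\ge0.48>\rho$, so $j\in F$. A set of at most $s$ coordinates contains at most $N+1$ complete blocks. Hence the points of the sublevel set that are supported in one such set carry at most two different labels.

Now let $x,x'$ be points of the sublevel set with $\|x-x'\|\le C\delta^3$. Each literal $j$ of the label of $x'$ satisfies $u_j(z^\circ)\ge0.48$. The initial states contribute at most $0.01$ to this value, so $j$ is a literal of a string occurring in $z^\circ$. Those strings differ in at most one bit, so the label of $x'$ is one of them. Thus the labels of $x$ and $x'$ are equal or differ in one bit.

*Step 3. Following the sequence.* By (8), (14) and (15), we have $\|\hat x^k-x^k\|\le C\delta^3$. The segment from $\hat x^k$ to $x^{k+1}$ is supported in $\mathrm{supp}(\hat x^k)$, and it lies in the sublevel set by convexity. Subdivide each such segment into pieces of length at most $\delta^3$. By Step 2, the labels of the resulting points trace a path of valid strings that starts at $z^0$.

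Let $x^*$ be an accumulation point. By Theorem 3.1, its $z$-part is within $C\delta^7$ of a terminal string $y^*$. Iterates sufficiently close to $x^*$ therefore have the label $y^*$. So $y^*$ is a valid local minimum joined to $z^0$ by valid strings, and its active register is final and holds $\Theta^{2^m-1}(\gamma_0)$. That register is $Y$, because $2^m-1$ is odd.

Take $i_0$ to be the coordinate $v_{i,1}$ of $z$, where $i$ is the position of the first bit of the word in $Y$. This proves (i).

The active counter takes all $2^m$ values along the path, and each support accounts for at most two labels. This proves (ii). Taking $\Theta$ to be the identity gives $n=m^{O(1)}$. □

The starting point in Theorem 4.1 is part of the instance. From the start $x^0=0$ used in [19], computing the limit is still PLS-hard, by Theorem 3.1.

## 5 Conclusion

For nonnegative sparse least squares, the three levels of optimality have the following complexities. Local minimizers are computable in polynomial time, α-stationary points at a prescribed stepsize below $1/L$ are PLS-complete, and global minimizers are NP-hard. The linear rate of IIHT can be preceded by exponentially many support changes, and exact minimization on each support does not remove them.

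Two questions remain open. The first is whether Theorem 3.2 holds for least squares without sign constraints; our proof uses them in Lemmas 3.1 and 3.3 and in Step 4 of Theorem 3.1. The second is whether the problem becomes tractable when the algorithm may choose any sparsity level between $s$ and $2s$; the first bound in (9) depends on the value of $s$.

## References

[1] K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.* 22 (2021). arXiv:2006.14571.

[2] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0-1 programs, *Math. Program.* 58 (1993) 295-324.

[3] A. Beck and Y. C. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, *SIAM J. Optim.* 23 (2013) 1480-1509.

[4] A. Beck and N. Hallak, On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms, *Math. Oper. Res.* 41 (2016) 196-223.

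[5] T. Blumensath and M. E. Davies, Iterative thresholding for sparse approximations, *J. Fourier Anal. Appl.* 14 (2008) 629-654.

[6] J.-L. Bouchot, S. Foucart and P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, *Appl. Comput. Harmon. Anal.* 41 (2016) 412-435.

[7] J. Chen, H. Han, Y. Lv and J.-C. Yao, BGPNP: a non-Euclidean gradient projection Newton pursuit method for sparsity-constrained optimization, 2026. arXiv:2611.33802.

[8] C. Couvreur and Y. Bresler, On the optimality of the backward greedy algorithm for the subset selection problem, *SIAM J. Matrix Anal. Appl.* 21 (2000) 797-808.

[9] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, *J. ACM* 70 (2023).

[10] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952) 263-265.

[11] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, *NIPS* (2014). arXiv:1410.5137.

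[12] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, How easy is local search?, *J. Comput. System Sci.* 37 (1988) 79-100.

[13] A. Kontogiannis, I. Panageas and V. Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, 2026. arXiv:2604.02285.

[14] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* 20 (1980) 223-228.

[15] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, 2026. arXiv:2608.02588.

[16] Z. Lu, Optimization over sparse symmetric sets via a nonmonotone projected gradient method, 2015. arXiv:1509.08581.

[17] A. Mousavi, M. Kimiaei, S. Babaie-Kafaki and V. Kungurtsev, A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets, 2026. arXiv:2601.12383.

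[18] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995) 227-234.

[19] L. Pan, S. Zhou, N. Xiu and H. Qi, A convergent iterative hard thresholding for nonnegative sparsity optimization, *Pac. J. Optim.* 13 (2017) 325-353.

[20] C. H. Papadimitriou, A. A. Schäffer and M. Yannakakis, On the complexity of local search, *STOC* (1990) 438-445.

[21] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[22] T. Zhang, Adaptive forward-backward greedy algorithm for learning sparse representations, *IEEE Trans. Inform. Theory* 57 (2011) 4689-4708.

[23] S. Zhou, N. Xiu and H.-D. Qi, Global and quadratic convergence of Newton hard-thresholding pursuit, *J. Mach. Learn. Res.* 22 (2021). arXiv:1901.02763.
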